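# The Hard Phase of the Committee Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The committee machine labels a Gaussian vector in $\mathbb R^d$ by the majority vote of $k$ random halfspaces. About $kd$ samples suffice to learn it, but statistical physics predicts a wide "hard phase" in which efficient algorithms find only the sum of the hidden weight vectors. We locate the end of this phase at $n_*=kd\min(k,\sqrt d)$, up to logarithmic factors, for all widths between $\mathrm{polylog}(d)$ and $d/\mathrm{polylog}(d)$. Above $n_*$, a polynomial-time spectral method based on mirrored labels recovers the hidden units. Below $n_*$, no low-degree polynomial of the labels improves on the unspecialized error. The lower bound holds for the original model, with no added noise.

## 1 Introduction

The committee machine is among the oldest models of a neural network with a hidden layer. A teacher draws $u_1,\dots,u_k\in\mathbb R^d$ at random and labels Gaussian feature vectors by
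$$f(x)=\operatorname{sgn}\Big(\sum_{\ell=1}^k\operatorname{sgn}\langle u_\ell,x\rangle\Big).\tag{1}$$
Schwarze (1993) predicted that learning proceeds in two stages. With $n\gg d$ samples, a student finds the direction $\sum_\ell u_\ell$, and its error settles on a plateau. At $n\asymp kd$, the student *specializes*: it finds the individual $u_\ell$, and the error drops.

Aubin et al. (2018) computed that, for large $k$, the Bayes-optimal student specializes at $n\approx7.65\,kd$, whereas approximate message passing (AMP) stays on the plateau throughout the regime $n=\Theta(kd)$. They argued that no efficient algorithm does better there. Three questions arise.

*Extent of the hard phase.* How many samples does efficient specialization take, and which algorithm provably achieves it?

*Growing width.* The AMP analysis sends $d\to\infty$ before $k\to\infty$. It does not cover widths such as $k=d^{0.1}$, where $n/d$ grows polynomially.

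*Other algorithms.* AMP is optimal among first-order methods with a bounded number of iterations (Celentano et al., 2020). This does not exclude, for instance, tensor methods.

In this paper we answer these questions, with hardness understood in the low-degree polynomial sense. Up to logarithmic factors, the threshold is
$$n_*=kd\cdot\min(k,\sqrt d).$$
Efficient learning thus costs a factor $k$ more samples than exhaustive search as long as $k\le\sqrt d$. For wider machines a tensor method takes over, and the factor saturates at $\sqrt d$.

### 1.1 Technical contribution and related work

Our starting point is the mirroring trick of Sun, Ioannidis and Montanari (2014). For an odd regression function, the matrix $\mathbb E[YXX^T]$ vanishes, and no transformation of binary labels repairs this. They estimate $r\propto\mathbb E[YX]$, multiply each label by $\operatorname{sgn}\langle r,X\rangle$, and extract a subspace from the second moment of the new labels. Their theorem concerns convex combinations of classifiers, with constants that depend on the mixture in an unspecified way.

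For the committee machine, the mirroring direction is exactly what a student on the plateau knows. We use this twice. In the algorithm, the mirrored matrix has $k-1$ outlying eigenvalues of order $1/k$, against noise of order $\sqrt{d/n}$. This gives the scale $k^2d$. In the lower bound, we reveal the mirroring direction and expand in the remaining randomness. Permutation symmetry removes all first-order terms. The second-order terms are mirrored matrices and contribute $n/(k^2d)$. All other terms contribute at most $n/(kd^{3/2})$.

For a fixed number of hidden units, Troiani et al. (2024) characterize AMP thresholds, and Damian, Lee and Bruna (2025) determine the exponent of $d$ in the low-degree sample complexity. Defilippis et al. (2026) relate large computational gaps in multi-index models to an exponent of the activation. Barbier et al. (2025) give replica and numerical evidence that specialization is hard at $k\asymp d$. We know of no earlier low-degree lower bound for (1) with growing $k$, nor of an algorithm proved to work at $n_*$.

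The use of cumulants for low-degree estimation is due to Schramm and Wein (2022). Their bounds need independent noise, which (1) lacks. We substitute the high-degree Hermite part of the labels, which is large by an argument of Kindler, Kirshner and O'Donnell (2018). That such a part can act as noise is familiar from kernel regression (Ghorbani et al., 2021). Bounding a tensor network by orienting its graph follows Mingo and Speicher (2012). The last steps of our algorithm adapt the tensor methods of Hopkins et al. (2016), Ma, Shi and Steurer (2016), and Schramm and Steurer (2017).

## 2 Problem Formulation

### 2.1 Model

Let $U\in\mathbb R^{k\times d}$ have independent rows $u_\ell\sim\mathcal N(0,I_d)$, with $k$ odd. Let $X_0,X_1,\dots,X_n\sim\mathcal N(0,I_d)$ be independent. We observe $X_i$ and $Y_i=f(X_i)$ for $i\in[n]$, and $X_0$ is a test point. Throughout, $d\to\infty$ and
$$L=\log d,\qquad L^4\le k\le d/L^4 .$$
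The letter $C$ denotes absolute constants, and "w.h.p." means with probability $1-o(1)$.

### 2.2 Specialization and Prediction

We consider two tasks.

> **Specialization:** Output $\hat o_1,\dots,\hat o_k$ such that, after reordering, $k^{-1}\sum_\ell\big\|\hat o_\ell-u_\ell/\|u_\ell\|\big\|^2\to0$ in probability.

> **Prediction:** Estimate $f(X_0)$ with small mean squared error.

The functions (1) have VC dimension $O(kd\log k)$ (Baum and Haussler, 1989). Hence any committee machine that fits the data predicts with vanishing error once $n\gg kd\log k$.

Let $s=k^{-1/2}\sum_\ell u_\ell$. The *degree-$D$ risk* is
$$\mathcal R_D=\inf_h\ \mathbb E\big(f(X_0)-h(Y_1,\dots,Y_n)\big)^2 .$$
Here $h$ ranges over polynomials of degree at most $D$ whose coefficients are arbitrary functions of $X_0,\dots,X_n$ and $s$. Thus any processing of the features is free, as is exact knowledge of the mirroring direction. The plateau is $\mathcal R_0$, the error of the best predictor that knows only $s$.

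### 2.3 Technical Preliminary

We write $\|\cdot\|$ for Euclidean, operator and $L^2$ norms, and $\|\cdot\|_F$ for the Frobenius norm. The Hermite tensors $H_j$ are normalized so that $\mathbb E\langle A,H_j(X)\rangle^2=j!\|A\|_F^2$ for symmetric $A$. For $|\varrho|\le1$, the Ornstein–Uhlenbeck operator $\mathsf T_\varrho$ multiplies the degree-$j$ Hermite component by $\varrho^j$. It is a contraction on $L^\infty$, and $\|\mathsf T_\varrho\phi\|_{L^2}\le\|\phi\|_{L^{1+\varrho^2}}$.

We also use the diagram formula. For jointly Gaussian standard vectors $v_i$, the moment $\mathbb E\prod_i\langle A_i,H_{j_i}(v_i)\rangle$ is a sum over pairings of the legs of the $A_i$ that never pair two legs of the same tensor. Each pair is contracted with the corresponding cross-covariance. See Janson (1997) for these facts.

For a symmetric 3-tensor $A$, let $A(x)$ be the matrix obtained by contracting one leg with $x$, and define $A(x,x)$ and $A(x,x,x)$ likewise. Set
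$$\|A\|_\flat=\Big\|\sum_aA(e_a)^2\Big\|^{1/2},\qquad A\circ B=\sum_aA(e_a)\otimes B(e_a)\in\mathbb R^{d^2\times d^2}.$$
Then $\|A\|_\flat$ is the operator norm of the $d\times d^2$ flattening of $A$. By Cauchy–Schwarz, $\|A\circ B\|\le\|A\|_\flat\|B\|_\flat$.

## 3 Specialization

### 3.1 The Algorithm

Define the constants
$$b=\sqrt{\tfrac2\pi}\binom{k-1}{(k-1)/2}2^{1-k},\qquad\gamma=\frac2{\pi(k-2)},\qquad\lambda=b(1+2\gamma)\asymp k^{-1/2},$$
and let $\sigma(x)=\operatorname{sgn}x-\sqrt{2/\pi}\,x$. The algorithm uses six disjoint batches of $n_0=\lceil n_*L^{12}\rceil$ samples.

**Algorithm 1.**

1. From the first batch, let $\hat r$ be the unit vector along $\sum_iY_iX_i$. Set $P_0=I-\hat r\hat r^T$.
2. If $k>\sqrt d/L^2$, set $P=P_0$. Otherwise, mirror the second batch by $Z_i=Y_i\langle\hat r,X_i\rangle$, and let $P$ project onto the top $k-1$ eigenvectors of
$$\hat Q=-\frac{\sqrt k}{\lambda n_0}\sum_iZ_i\,P_0(X_iX_i^T-I)P_0 .$$
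3. From the other four batches, form $\hat T_j=-\frac1{\lambda n_0}\sum_iY_i\,P^{\otimes3}H_3(X_i)$, for $j=1,\dots,4$.
4. Let $\hat\Pi$ project onto the top $k$ eigenvectors of $\hat T_1\circ\hat T_2$. Set $A=\hat T_3\hat\Pi$, where $\hat\Pi$ acts on the last two legs.
5. For each of the three $d\times d^2$ flattenings of $A$ in turn, lower all singular values above $1$ to $1$. Then symmetrize $A$.
6. Generate $d^{34}$ candidates as follows. Draw $g\sim\mathcal N(0,I_d)$, let $x$ be the top eigenvector of $A(g)$, and repeat $x\leftarrow A(x,x)/\|A(x,x)\|$ for $\lceil L\rceil$ steps.
7. Among the candidates with $\hat T_4(x,x,x)\ge1-L^{-1/4}$, take a maximal set with pairwise distances at least $1$. Truncate it, or pad it with zeros, to get a $d\times k$ matrix. Let $\hat O=[\hat o_1,\dots,\hat o_k]$ be a nearest matrix with orthonormal columns.
8. Output $\hat O$ and $\hat f(x)=\operatorname{sgn}\big(\sqrt{2k/\pi}\,\langle\hat r,x\rangle+\sum_\ell\sigma(\langle\hat o_\ell,x\rangle)\big)$.

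**Mirroring.** (Lines 1–2) For narrow machines, this reduces the dimension from $d$ to $k-1$. We mirror with $\langle\hat r,X\rangle$ in place of its sign, which simplifies the moments.

**Separating the units.** (Lines 3–7) We denoise the projected third moment and decompose it.

**Prediction.** (Line 8) Errors in the $\hat o_\ell$ could add up coherently in the linear part of the vote, so we take that part from $\hat r$.

### 3.2 Main Results

**Theorem 1.** *If $n\ge n_*L^{13}$, then Algorithm 1 runs in polynomial time, specializes, and satisfies $\Pr(\hat f(X_0)\ne f(X_0))\to0$.*

**Theorem 2.** *Let $D=D(d)\ge1$. If $1\le n\le n_*/(DL)^{28}$, then*
$$\mathcal R_D=\mathcal R_0-o(1)=1-\tfrac2\pi\arcsin\tfrac2\pi+o(1)\approx0.56 .$$

For example, let $k=d^{\alpha+o(1)}$ and $n=d^{\beta+o(1)}$, with $0<\alpha<1$ and
$$1+\alpha<\beta<\min(1+2\alpha,\ \tfrac32+\alpha).$$
Then exhaustive search has vanishing error, while all polynomials of degree $d^c$ stay on the plateau, for some $c>0$. For $\beta$ above this interval, Algorithm 1 succeeds.

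Theorem 2 is unconditional, but it concerns a restricted class of predictors. Such bounds are standard evidence of hardness. They do not rule out all polynomial-time algorithms; see Mao (2026) for a counterexample to the general low-degree conjecture.

## 4 Proof of Theorem 1

Set $\epsilon=1/L$. Let $W=U^T/\sqrt d$ have columns $w_\ell$, and let $r=W\mathbf1/\sqrt k$. Let $O=W(W^TW)^{-1/2}$, with orthonormal columns $o_\ell$. Standard Gaussian estimates give, w.h.p.,
$$\|W-O\|\le\epsilon,\qquad\max_\ell|\sqrt k\langle w_\ell,r\rangle-1|\le\epsilon,\qquad\big|\|r\|-1\big|\le L/\sqrt d.\tag2$$
Let $T=-\lambda^{-1}\mathbb E[YH_3(X)\mid U]$. The first lemma, proved in Appendix A, computes the population moments.

**Lemma 1.** *Let $\chi=k\gamma/(1+2\gamma)$, so that $\chi\to2/\pi$. W.h.p., $\|\hat r-r\|\le C\epsilon/\sqrt k$ and*
$$T=\sum_\ell w_\ell^{\otimes3}-\frac{3\chi}{\sqrt k}\operatorname{Sym}(r\otimes WW^T)+\chi\sqrt k\,r^{\otimes3}+\Delta,\qquad\|\Delta\|_F\le CL\sqrt{k/d}.\tag3$$

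The conditional means of $\hat Q$ and $\hat T_j$ are $Q=\sqrt k\,P_0T(\hat r)P_0$ and $\bar T=P^{\otimes3}T$. The next lemma is proved in Appendix B.

**Lemma 2.** *The following hold w.h.p.*

- *(a) $\|\hat Q-Q\|\le\epsilon$, if $k\le\sqrt d/L^2$.*
- *(b) $\|\hat T_1\circ\hat T_2-\bar T\circ\bar T\|\le\epsilon$, if $\|\bar T\|_\flat\le2$.*
- *(c) $\|(\hat T_3-\bar T)\hat\Pi\|_F\le\epsilon\sqrt k$.*
- *(d) $|(\hat T_4-\bar T)(x,x,x)|\le\epsilon$ for all candidates $x$.*

We work on these events from now on. Mirroring retains nearly all of every hidden unit:

**Lemma 3.** *We have $P\hat r=0$ and $\max_\ell\|(I-P)o_\ell\|\le C\epsilon$.*

*Proof.* By (2) and Lemma 1, $\hat r=O\mathbf1/\sqrt k+O(\epsilon)$. Since $k^{-1/2}\le\epsilon$, this settles the case $P=P_0$.

Let $k\le\sqrt d/L^2$. We have $\sqrt k\langle w_\ell,\hat r\rangle=1+O(\epsilon)$ and $\|P_0r\|\le C\epsilon/\sqrt k$. Also, for symmetric $M$,
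$$3\operatorname{Sym}(r\otimes M)(\hat r)=\langle r,\hat r\rangle M+r(M\hat r)^T+(M\hat r)r^T .$$
Up to $O(\epsilon)$ in operator norm, the first two terms of (3) therefore contribute $P_0WW^TP_0$ and $-\chi P_0WW^TP_0$ to $Q$. The third contributes at most $Ck\|P_0r\|^2\le C\epsilon^2$. The fourth contributes at most $CLk/\sqrt d\le C\epsilon$. Hence
$$\hat Q=(1-\chi)\,O\big(I-\mathbf1\mathbf1^T/k\big)O^T+O(\epsilon).$$
Since $1-\chi\to1-2/\pi>0$, the Davis–Kahan theorem gives $\|P-O(I-\mathbf1\mathbf1^T/k)O^T\|\le C\epsilon$, which implies the bound. Finally, $\hat Q\hat r=0$ and the selected eigenvalues are positive, so $P\hat r=0$. ∎

Let $T_0=\sum_\ell o_\ell^{\otimes3}$, and let $\Pi$ project onto the span of the vectors $o_\ell\otimes o_\ell$.

**Lemma 4.** *We have $\|\bar T-P^{\otimes3}T_0\|_\flat\le C\epsilon$. After Line 5, $\|A\|_\flat\le1$ and $\|A-T_0\|_F\le C\epsilon\sqrt k$.*

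*Proof.* Since $\|Pr\|\le C\epsilon/\sqrt k$, the last three terms of (3) have Frobenius norm $O(\epsilon)$ after projection. Moreover,
$$\sum_\ell w_\ell^{\otimes3}-T_0=(W^{\otimes3}-O^{\otimes3})\sum_\ell e_\ell^{\otimes3}$$
has $\flat$-norm $O(\epsilon)$ and Frobenius norm $O(\epsilon\sqrt k)$. This proves the first claim. With Lemma 3, it also gives $\|\bar T-T_0\|_F\le C\epsilon\sqrt k$.

Next,
$$(P^{\otimes3}T_0)\circ(P^{\otimes3}T_0)=P^{\otimes2}\Big[\sum_{\ell,m}\langle o_\ell,Po_m\rangle(o_\ell\otimes o_m)(o_\ell\otimes o_m)^T\Big]P^{\otimes2}.$$
By Lemma 3, the bracket is $\Pi+O(\epsilon)$. The vectors $((I-P)o_\ell)\otimes o_\ell$ are orthogonal and have norm $O(\epsilon)$, and likewise with the factors swapped. Hence $\|(I-P^{\otimes2})\Pi\|\le C\epsilon$. Lemma 2(b) now gives $\hat T_1\circ\hat T_2=\Pi+O(\epsilon)$, so $\|\hat\Pi-\Pi\|\le C\epsilon$. Since $T_0\Pi=T_0$, Lemma 2(c) gives $\|\hat T_3\hat\Pi-T_0\|_F\le C\epsilon\sqrt k$.

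Each operation in Line 5 is a Euclidean projection onto a convex set containing $T_0$, so it preserves this bound. Clipping one flattening multiplies one leg by a contraction, so it does not increase the norms of the other flattenings. Thus $\|A\|_\flat\le1$ after symmetrization. ∎

**Lemma 5.** *W.h.p., after reordering columns, $\|\hat O-O\|_F^2\le C\epsilon^{1/4}k$.*

*Proof.* Call $\ell$ *good* if $\|A(o_\ell)-o_\ell o_\ell^T\|_F\le\sqrt\epsilon$. By Lemma 4, all but $C\epsilon k$ indices are good. Fix a good $\ell$ and write $g=g_\ell o_\ell+g'$, with $g'\perp o_\ell$.

As $\|A\|_\flat\le1$, the matrix Gaussian series bound gives $\Pr(\|A(g')\|>y)\le2de^{-y^2/2}$ (Tropp, 2012). So, with probability at least $d^{-33}/2$, we have $g_\ell\ge8\sqrt L$ and $\|A(g')\|\le2\sqrt L$. In that case $\|A(g)/g_\ell-o_\ell o_\ell^T\|\le0.3$. The angle between the top eigenvector and $\pm o_\ell$ then has sine at most $3/7$, so its tangent $\tau$ is at most $1/2$.

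Write $x=\alpha o_\ell+\beta v$, with $v\perp o_\ell$ a unit vector. Then $\|A(x,x)-\alpha^2o_\ell\|\le\beta^2+2\sqrt\epsilon$. For $\tau\le1/2$, the tangent of the angle to $o_\ell$ after one step is at most
$$\frac{\tau^2+2.5\sqrt\epsilon}{1-\tau^2-2.5\sqrt\epsilon}\le\tfrac34\tau+4\sqrt\epsilon .$$
Hence, w.h.p., every good $o_\ell$ has a candidate within distance $C\sqrt\epsilon$.

By Lemmas 2(d) and 4, every candidate satisfies $\hat T_4(x,x,x)=\sum_m\langle o_m,Px\rangle^3+O(\epsilon)$. So the candidates just found pass the test in Line 7. Conversely, a candidate that passes has $\max_m\langle o_m,Px\rangle\ge1-2\epsilon^{1/4}$. By Lemma 3, it lies within $C\epsilon^{1/8}$ of some $o_m$.

Line 7 thus keeps at most one candidate near each $o_m$, and exactly one if $m$ is good. The padded matrix is at squared distance at most $C\epsilon^{1/4}k$ from $O$. Passing to a nearest matrix with orthonormal columns at most doubles the distance. ∎

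*Proof of Theorem 1.* Let $\bar W$ have columns $\bar u_\ell=u_\ell/\|u_\ell\|$. By (2), $\|\bar W-O\|\le C\epsilon$, so Lemma 5 proves specialization.

Let $\Sigma(x)=\sum_\ell\operatorname{sgn}\langle u_\ell,x\rangle$, and let $\hat\Sigma(x)$ be the argument of the sign in Line 8. The function $\sigma$ has Hermite degrees at least three. Hence $|\mathbb E\,\sigma(\langle u,X\rangle)\sigma(\langle v,X\rangle)|\le\langle u,v\rangle^2$ for unit vectors $u,v$. Also,
$$\mathbb E\big(\sigma(\langle u,X\rangle)-\sigma(\langle v,X\rangle)\big)^2\le\mathbb E\big(\operatorname{sgn}\langle u,X\rangle-\operatorname{sgn}\langle v,X\rangle\big)^2\le2\|u-v\| .$$
Separating the linear, diagonal and off-diagonal terms gives
$$\mathbb E_{X_0}(\hat\Sigma-\Sigma)^2\le\|\bar W\mathbf1-\sqrt k\,\hat r\|^2+2\sum_\ell\|\hat o_\ell-\bar u_\ell\|+\|\bar W^T\bar W-I\|_F^2+2\|\bar W^T\hat O-I\|_F^2=o(k).$$
Unconditionally, $\Sigma(X_0)$ is a sum of $k$ independent signs, so $\Sigma(X_0)/\sqrt k$ converges in law to $\mathcal N(0,1)$. Therefore $\hat\Sigma(X_0)$ and $\Sigma(X_0)$ have the same sign w.h.p. ∎

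## 5 Proof of Theorem 2

We condition on the mirroring direction. Let $\mathcal V=\mathbf1^\perp\subset\mathbb R^k$, and write $U=\mathbf1s^T/\sqrt k+V$. The columns of $V$ are independent standard Gaussians in $\mathcal V$, independent of $s$. Put
$$x_i=X_i/\|X_i\|,\qquad z_i=\langle s,x_i\rangle,\qquad v_i=Vx_i .$$
A majority of signs is the sign of the median, so
$$f(X_i)=G_{z_i}(v_i),\qquad G_z(v)=\operatorname{sgn}\big(z+\sqrt k\operatorname{med}(v)\big).$$
For $v$ standard Gaussian in $\mathcal V$, let
$$\rho(z)=\frac{\operatorname{Var}\big(\mathbb E[G_z(v)\mid\|v\|]\big)}{\operatorname{Var}G_z(v)}$$
be the fraction of the variance of a label explained by the radius of $v$. The following lemma is proved in Appendix C.

**Lemma 6.** *Let $Z\sim\mathcal N(0,1)$.*

- *(a) $\mathcal R_0\to1-\frac2\pi\arcsin\frac2\pi$.*
- *(b) $\operatorname{Var}G_z(v)\ge d^{-C}$ for $|z|\le3\sqrt L$.*
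- *(c) $\mathbb E[\rho(Z);\,|Z|\le3\sqrt L]\le CL^3/k$.*

Let $\rho_i=\rho(z_i)$ and $q=4\sqrt{L/d}$. Since $n\le d^{5/2}$, union bounds and Markov's inequality give, w.h.p.,
$$\max_{i\ne j}|\langle x_i,x_j\rangle|\le q,\qquad\max_i|z_i|\le3\sqrt L,\qquad\sum_{i\in[n]}\rho_i\le nL^4/k.\tag4$$
Fix $s$ and features satisfying (4). All expectations below are over $V$, and all estimates are uniform over (4).

Let $g_i$ be $Y_i$ standardized to mean zero and variance one. By Lemma 6(b), $|g_i|\le d^C$. Expand
$$g_i=\sum_{j\ge1}\frac{\langle A_{i,j},H_j(v_i)\rangle}{\sqrt{j!}},\qquad\sum_j\|A_{i,j}\|_F^2=1 .$$
The tensors $A_{i,j}\in\mathcal V^{\otimes j}$ are symmetric. They are also *invariant*, meaning unchanged by permutations of the $k$ hidden units.

Let $J=I_{\mathcal V}/\sqrt{k-1}$. For $j\ge1$, the polynomial $\langle J^{\otimes j},H_{2j}(v)\rangle/\sqrt{(2j)!}$ is radial, has mean zero, and has norm at most one. Therefore
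$$\langle A_{i,2j},J^{\otimes j}\rangle^2\le\rho_i.\tag5$$

We use the parameters
$$t=\lceil DL\rceil,\quad K=tL,\quad\Theta=(30t)^2,\quad\delta=2D^3K^2q,\quad a=\max\big(\tfrac1{k-1},\delta^2\big),$$
$$\omega_i=a\delta^2\max(\rho_i,\delta),\qquad\Omega=\sum_{i\in[n]}\omega_i .$$
The hypothesis implies $DL\le d^{0.09}$. For large $d$ we then have $\delta^2\le(DL)^{10}/d=o(1)$ and $a\le(DL)^{10}/k$. By (4),
$$\Omega\le\frac{n(DL)^{25}}{kd}\Big(\frac1k+\frac1{\sqrt d}\Big)\le\frac2{(DL)^3},\qquad\text{so}\qquad D\Theta\Omega=o(1).\tag6$$
The threshold $n_*$ enters only through (6). The next lemma shows that each sample in a diagram costs a factor $\omega_i$.

**Lemma 7.** *Let $\emptyset\neq R\subseteq[n]$, and let $\Gamma$ be a connected loopless multigraph on $\{*\}\cup R$ with $e$ edges. Place $A_{i,\deg i}$ at each $i\in R$, and any tensor of Frobenius norm at most one at the root $*$. Let $\operatorname{val}(\Gamma)$ be the contraction along all edges. Then*
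$$\delta^{2e}\operatorname{val}(\Gamma)^2\le\prod_{i\in R}\omega_i .$$

*Proof.* Suppose that deleting one edge disconnects $\Gamma$. The side without the root contracts to an invariant vector of $\mathcal V$, which must be zero. So we may assume that there is no such edge.

*Decomposition.* Split $\Gamma$ into blocks. Each block is 2-connected, or consists of two vertices joined by at least two edges. The *top* of a block $B$ is its vertex nearest the root, and $B$ is a *child* of that vertex. Let $r_B\ge2$ be the degree of the top within $B$. Each $i\in R$ is a non-top vertex of exactly one block; let $d_i\ge2$ be its degree there. Then $2e=\sum_id_i+\sum_Br_B$.

Contract the non-top vertices of $B$ together with everything below them. This gives an invariant tensor $E_B$ of order $r_B$, which we may assume is nonzero. Let $\tilde A_i$ be the tensor at $i$ contracted with $E_B/\|E_B\|_F$ for all children $B$ of $i$. It is symmetric and invariant, has order $d_i$, and satisfies $\|\tilde A_i\|_F\le1$. Let $\mu_i$ be the maximum of $a\|\tilde A_i\|_F^2$ and the squared operator norms of all flattenings of $\tilde A_i$ with at least one leg on each side. Note that $\mu_i\le1$.

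Each block has an $st$-ordering (Lempel, Even and Cederbaum, 1967). That is, its vertices can be ordered with the top first, so that all except the first and the last have both an earlier and a later neighbor. Compute $E_B$ from the last vertex backwards. The last vertex costs its Frobenius norm. Every other non-top vertex acts as a linear map from its later edges to its earlier edges, and costs an operator norm. By induction over the blocks,
$$\operatorname{val}(\Gamma)^2\le a^{-\#\text{blocks}}\prod_{i\in R}\mu_i .$$
Since $\delta^{r_B}/a\le\delta^{r_B-2}\le1$, it suffices to show, for each $i\in R$, that
$$\mu_i\,\delta^{d_i}\prod_{B\text{ child of }i}\delta^{r_B-2}\le\omega_i.\tag7$$

*Vertex bounds.* Every invariant matrix on $\mathcal V$ is a multiple of the identity. If $M$ is a flattening of $\tilde A_i$ with one leg on the left, then $MM^T$ is invariant, so $\|M\|^2=\|\tilde A_i\|_F^2/(k-1)$. In particular, $\mu_i\le a\|\tilde A_i\|_F^2$ when $d_i\le3$.

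Recall that $\delta^2\le a$. The left side of (7) is then at most $a\delta^3$ if $d_i=3$ or $d_i\ge5$. The same holds if $d_i\in\{2,4\}$ and some child has $r_B\ge3$.

In the remaining cases, $d_i\in\{2,4\}$ and every child has $E_B/\|E_B\|_F=\pm J$. If $d_i=2$, then $\tilde A_i=cJ$ with $c^2\le\rho_i$, by (5). The left side of (7) is then at most $a\delta^2\rho_i$.

If $d_i=4$, view $\tilde A_i$ as a self-adjoint operator on $\operatorname{Sym}^2\mathcal V$ that commutes with permutations. This space is the sum of $\operatorname{span}(J)$ and two irreducible representations, of dimensions $k-1$ and $k(k-3)/2$. The eigenvalue on $J$ has square at most $\rho_i$, by (5). Every eigenvalue on $J^\perp$ has multiplicity at least $k-1$, and hence square at most $a$. The left side of (7) is at most $\delta^4\max(\rho_i,a)\le\omega_i$. ∎

For a random variable $\Phi$, let $\kappa(\Phi,g_R)$ be the joint cumulant of $\Phi$ and the $g_i$, $i\in R$. In particular, $\kappa(\Phi,g_\emptyset)=\mathbb E\Phi$.

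**Lemma 8.** *Let $S\subseteq\{0,\dots,n\}$ and $R\subseteq[n]$ be disjoint, with $|S|+|R|\le D+1$. For $i\in S$, let $\phi_i$ be a function of $v_i$ whose degree-$j$ Hermite component has norm at most $K^j$, for all $j\ge0$. Let $\Phi=\prod_{i\in S}\phi_i$. Then $|\mathbb E\Phi-\prod_i\mathbb E\phi_i|\le\delta$ and, if $R\ne\emptyset$,*
$$\kappa(\Phi,g_R)^2\le\prod_{i\in R}\omega_i .$$

*Proof.* The case $S=\emptyset$ is trivial. The Gram matrix of the $x_i$ involved has spectrum in $[1/2,3/2]$. So the joint law of the $v_i$ has a square-integrable density with respect to the product law. Joint moments are therefore continuous in the $L^2$ norms of the factors, and we may assume that all Hermite series are finite.

Apply the diagram formula. The cumulant is the sum over loopless multigraphs $\Gamma$ on $S\cup R$ that become connected when $S$ is merged into one root. Suppose $\Gamma$ has $e$ edges and multiplicities $\Gamma_{ij}$. It arises from $\prod_i(\deg i)!/\prod_{i<j}\Gamma_{ij}!$ pairings. After normalization, its contraction has a coefficient of absolute value at most
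$$q^e\prod_i\Big(\frac{(\deg i)!}{\prod_j\Gamma_{ij}!}\Big)^{1/2}\le(Dq)^e .$$
There are at most $D^{2e}$ multigraphs with $e$ edges. Contracting the edges inside $S$ leaves a root tensor of Frobenius norm at most $K^{2e}$. By Lemma 7,
$$|\kappa(\Phi,g_R)|\le\sum_{e\ge1}(D^3K^2q)^e\,\delta^{-e}\prod_{i\in R}\omega_i^{1/2}=\prod_{i\in R}\omega_i^{1/2}.$$
In the expansion of $\mathbb E\Phi$, the empty graph gives $\prod_i\mathbb E\phi_i$. The other graphs give at most $\sum_{e\ge1}(\delta/2)^e\le\delta$. ∎

We next construct the substitute for label noise.

**Lemma 9.** *For each $i\in[n]$ there is a function $N_i$ of $v_i$, with no Hermite component of degree at most $t$, such that*
$$\mathbb E[N_ig_i]=1,\qquad\|N_i\|\le30t,\qquad|N_i|\le d^C .$$

*Proof.* Let $W_j=\|A_{i,j}\|_F^2$, $m=4t^2$ and $\theta=\pi/(6m)$. Rotate $v_i$ into an independent copy in $3m$ steps of angle $\theta$. Since $g_i$ takes two values, its total squared change is at most the sum of its squared changes over the steps. Taking expectations,
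$$\frac1{3m}\le\sum_jW_j(1-\cos^j\theta)\le\frac{m\theta^2}2+\sum_{j>m}W_j .$$
Hence $\sum_{j>m}W_j\ge1/(6m)$.

Let $\varrho_l=\cos(l\pi/t)/\cosh(1/t)$, for $0\le l\le t$. Let $\alpha_l$ be the Lagrange weights satisfying $\sum_l\alpha_l\varrho_l^j=1$ for $0\le j\le t$. Their signs alternate. Applying them to the rescaled Chebyshev polynomial of degree $t$ gives $\sum_l|\alpha_l|=\cosh1<2$.

The self-adjoint operator $\mathsf M=I-\sum_l\alpha_l\mathsf T_{\varrho_l}$ annihilates degrees at most $t$. It has norm at most $3$ on both $L^2$ and $L^\infty$. Since $|\varrho_l|^m\le1/4$, its eigenvalues on degrees above $m$ are at least $1/2$. Thus $\|\mathsf Mg_i\|^2\ge1/(96t^2)$, and $N_i=\mathsf M^2g_i/\|\mathsf Mg_i\|^2$ has the stated properties. ∎

Write $g^S=\prod_{i\in S}g_i$ and $N^S=\prod_{i\in S}N_i$. A degree-$D$ polynomial of the labels has the form $h=\sum_{|S|\le D}h_Sg^S$. Define
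$$\partial_Sh=\sum_{S'\supseteq S}h_{S'}g^{S'\setminus S},\qquad c_S=\mathbb E\,\partial_Sh,\qquad\beta_m=\Big(\sum_{|S|=m}c_S^2\Big)^{1/2}.$$
The moment–cumulant recursion states that $\mathbb E[\Phi g^{S'}]=\sum_{R\subseteq S'}\kappa(\Phi,g_R)\,\mathbb Eg^{S'\setminus R}$. By linearity,
$$\mathbb E[\Phi\,\partial_Sh]=\sum_{R\cap S=\emptyset}\kappa(\Phi,g_R)\,c_{S\cup R}.\tag8$$

**Lemma 10.** *For all $m\le D$, we have $\beta_m\le2\Theta^{m/2}\|h\|$.*

*Proof.* Let $\beta_*=\max_m\Theta^{-m/2}\beta_m$. We have $h_S=c_S-\sum_{S'\supsetneq S}h_{S'}\mathbb Eg^{S'\setminus S}$. Downward induction on $|S|$ gives $|h_S|\le(2nd^C)^{D-|S|}\max_{S'}|c_{S'}|$. Hence
$$\sum_S|h_S|\le d^{CD}\beta_*.\tag9$$

The projection of $x_i$ onto the span of at most $2D$ other $x_j$ has norm $\varrho\le2\sqrt Dq\le d^{-1/4}$. The conditional expectation of $N_i$ given those $v_j$ is $\mathsf T_\varrho N_i$, evaluated at a standard Gaussian. Its norm is at most $d^{-t/4}\|N_i\|$. Consequently, for $|S|,|S'|\le D$ and $S\not\subseteq S'$,
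$$|\mathbb E[N^Sg^{S'}]|+|\mathbb E[N^SN^{S'}]|\le d^{CD-t/4}.\tag{10}$$
As $t\ge DL$, this bound absorbs any further factor $d^{CD}$.

Let $\phi_i$ be either $N_ig_i$ or $N_i^2/\|N_i\|^2$. It has mean one, $L^1$ norm at most $30t$, and supremum at most $d^C$. By hypercontractivity, its component of degree $j\ge1$ has norm at most
$$L^{j/2}\|\phi_i\|_{L^{1+1/L}}\le CtL^{j/2}\le K^j .$$
So Lemma 8 applies to both choices.

The second choice gives $\|N^S\|^2\le2\Theta^{|S|}$. With (10), the Gram matrix of $(N^S)_{|S|=m}$ has norm at most $3\Theta^m$. Thus
$$\sum_{|S|=m}\big(\mathbb E[N^Sh]\big)^2\le3\Theta^m\|h\|^2.\tag{11}$$

For the first choice, let $\Phi_S=N^Sg^S$. By (8)–(10),
$$\mathbb E[N^Sh]=(\mathbb E\Phi_S)\,c_S+\sum_{R\ne\emptyset,\ R\cap S=\emptyset}\kappa(\Phi_S,g_R)\,c_{S\cup R}+\mathrm{err}_S,$$
where $\sum_S|\mathrm{err}_S|=o(\beta_*)$ and $\mathbb E\Phi_S\ge1-\delta$. Lemma 8 and Cauchy–Schwarz give, for $1\le l\le D-m$,
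$$\sum_{|S|=m}\Big(\sum_{|R|=l,\ R\cap S=\emptyset}\kappa(\Phi_S,g_R)\,c_{S\cup R}\Big)^2\le\Omega^l\binom{m+l}l\beta_{m+l}^2\le(D\Omega)^l\beta_{m+l}^2 .$$
Combine this with (11), divide by $\Theta^{m/2}$, and maximize over $m$:
$$(1-\delta)\beta_*\le\sqrt3\,\|h\|+\beta_*\sum_{l\ge1}(D\Theta\Omega)^{l/2}+o(\beta_*).$$
By (6), $\beta_*\le2\|h\|$ for large $d$. ∎

*Proof of Theorem 2.* Let $F=f(X_0)$. Apply (8) with $S=\emptyset$ and $\Phi=F$. Lemma 8, with the single factor $\phi_0=F$, and Lemma 10 give
$$|\operatorname{Cov}(F,h)|\le\sum_{m\ge1}\Omega^{m/2}\beta_m\le2\|h\|\sum_{m\ge1}(\Theta\Omega)^{m/2}=o(1)\,\|h\| .$$
Let $y=\|h-\mathbb EF\|$, so that $\|h\|\le1+y$. Then
$$\mathbb E(F-h)^2\ge\operatorname{Var}F+y^2-o(1)(1+y)\ge\operatorname{Var}F-o(1).$$
Average over $s$ and the features. Since (4) holds w.h.p., we obtain $\mathcal R_D\ge\mathcal R_0-o(1)$. Trivially $\mathcal R_D\le\mathcal R_0$, and Lemma 6(a) gives the limit. ∎

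## 6 Conclusions

We have shown that the hard phase of the noiseless committee machine ends at $kd\min(k,\sqrt d)$ samples. Below this scale, low-degree polynomials gain nothing over knowing the mirroring direction. Above it, a polynomial-time algorithm recovers the hidden units. For $k\le\sqrt d$, the threshold is the point at which the outliers of the mirrored matrix leave the bulk.

We have not optimized the logarithmic factors or the running time. The sharp constant in front of $k^2d$, and widths bounded independently of $d$, are outside our results. We also do not know whether gradient descent reaches the threshold $kd^{3/2}$ when $k\gg\sqrt d$.

## Appendix A: Proof of Lemma 1 (Population Moments)

Let $G(g)=\operatorname{sgn}\sum_\ell\operatorname{sgn}g_\ell$ and $B_j=\mathbb E[G(g)H_j(g)]$, for $g\sim\mathcal N(0,I_k)$. Each degree-one Fourier coefficient of majority equals $b\sqrt{\pi/2}$. Each degree-three coefficient is $-1/(k-2)$ times this (O'Donnell, 2014, Section 5.3).

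Hence $B_1=b\mathbf1$. An entry of $B_3$ equals $-b$ if its three indices coincide, $0$ if exactly two coincide, and $-b\gamma$ otherwise. Equivalently,
$$B_3=-b\Big[(1+2\gamma)\sum_\ell e_\ell^{\otimes3}-3\gamma\operatorname{Sym}(\mathbf1\otimes I)+\gamma\mathbf1^{\otimes3}\Big].$$
We claim that, for $j\in\{1,3\}$,
$$\mathbb E_U\big\|\mathbb E_X[f(X)H_j(X)]-W^{\otimes j}B_j\big\|_F^2\le C/d.\tag{12}$$
Given (12), Markov's inequality yields (3). It also shows that, w.h.p., the empirical mean of $Y_iX_i$ is within
$$L\big(d^{-1/2}+\sqrt{d/n_0}\big)\le C\epsilon/\sqrt k$$
of $b\sqrt k\,r$. Since $b\sqrt k\asymp1$, the bound on $\hat r$ follows from (2).

To prove (12), put $x=X/\|X\|$ and $g=Ux$. Split $f(X)=G(g)$ into
$$f_{\rm lo}=\langle B_1,g\rangle+\tfrac16\langle B_3,H_3(g)\rangle$$
and a remainder $f_{\rm hi}$. Since $G$ is odd, the remainder has Hermite degrees at least five in $g$. Thus $|\mathbb E_Uf_{\rm hi}(X)f_{\rm hi}(X')|\le|\langle x,x'\rangle|^5$. For independent $X,X'$, Cauchy–Schwarz gives
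$$\mathbb E_U\|\mathbb E_X[f_{\rm hi}H_j(X)]\|_F^2\le\mathbb E\big[|\langle x,x'\rangle|^5\,|\langle H_j(X),H_j(X')\rangle|\big]\le Cd^{-5/2}d^{j/2}\le C/d .$$

Next, let $\tilde f=\langle WB_1,X\rangle+\frac16\langle W^{\otimes3}B_3,H_3(X)\rangle$. By Bessel's inequality, it suffices to show that $\mathbb E(f_{\rm lo}-\tilde f)^2\le C/d$. Let $\eta=\|X\|/\sqrt d$, so that $W^TX=\eta g$. Then $\tilde f-f_{\rm lo}$ equals
$$(\eta-1)\langle B_1,g\rangle+\tfrac16(\eta^3-1)B_3(g,g,g)-\tfrac12(\eta-1)\operatorname{tr}B_3(g)-\tfrac12\eta\langle B_3(g),W^TW-I\rangle .$$
The variables $\langle B_1,g\rangle$, $B_3(g,g,g)$, $\operatorname{tr}B_3(g)$ and $\|B_3(g)\|_F$ have bounded second moments, and $\eta$ is independent of $(U,x)$. So the first three terms are $O(d^{-1/2})$ in $L^2$.

For the last term, write $dW^TW=gg^T+U'U'^T$, where $U'$ is a $k\times(d-1)$ standard Gaussian matrix independent of $g$. Then
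$$d\,\langle B_3(g),W^TW-I\rangle=B_3(g,g,g)-\operatorname{tr}B_3(g)+\langle B_3(g),U'U'^T-(d-1)I\rangle .$$
The final summand has second moment $2(d-1)\mathbb E\|B_3(g)\|_F^2\le Cd$. This proves (12). ∎

## Appendix B: Proof of Lemma 2 (Concentration)

We use the following bound of Tropp (2016). Let $M_1,\dots,M_{n_0}$ be i.i.d. matrices with at most $d^{C}$ rows and columns. Suppose that $\|\mathbb EM_1M_1^T\|$ and $\|\mathbb EM_1^TM_1\|$ are at most $\nu^2$, and that $\mathbb E\max_i\|M_i\|^2\le R^2$. Then
$$\mathbb E\Big\|\sum_i(M_i-\mathbb EM_i)\Big\|\le CL(\nu\sqrt{n_0}+R).$$
Take $M_i=Y_i\Lambda(H_3(X_i))$, for a linear map $\Lambda$ independent of the batch. Since $Y_i^2=1$, the labels do not affect $\nu$ or $R$. By Markov's inequality, w.h.p.,
$$\frac1{\lambda n_0}\Big\|\sum_i(M_i-\mathbb EM_i)\Big\|\le\sqrt kL^2\Big(\frac\nu{\sqrt{n_0}}+\frac R{n_0}\Big).\tag{13}$$

(a) Take $\Lambda(H)=P_0H(\hat r)P_0$. Then $\nu^2\le d$ and $R\le Cd\sqrt L$. Multiply (13) by $\sqrt k$ and use $n_0\ge k^2dL^{12}$.

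For the other parts, work in the range of $P$, which has dimension $p\in\{k-1,d-1\}$. In both cases,
$$n_0\ge L^8\max(kp^{3/2},p^2),\qquad\mathbb E\max_i\|P^{\otimes3}H_3(X_i)\|_F^2\le Cp^3 .$$
All variance bounds below follow from $\mathbb E\langle H_3(X),E\rangle^2\le6\|E\|_F^2$, which holds for every tensor $E$.

(b) For the flattening map, $\nu\le Cp$ and $R\le Cp^{3/2}$. So (13) gives $\|\hat T_2\|_\flat\le Cp^{1/4}$. Now let $\Lambda(H)=H\circ B$, for a fixed symmetric $B$. For a unit vector $y$,
$$\mathbb E\|\Lambda(H_3(X))y\|^2\le6\sum_{a,i,j}\|(e_ie_j^T\otimes B(e_a))y\|^2\le6p\|B\|_\flat^2 .$$
Also $R\le Cp^{3/2}\|B\|_\flat$. If $\|B\|_\flat\le Cp^{1/4}$, the right side of (13) is at most
$$CL^2\sqrt{kp^{3/2}/n_0}\,\big(1+p/\sqrt{n_0}\big)\le C/L^2 .$$
Apply this to both terms of $(\hat T_1-\bar T)\circ\hat T_2+\bar T\circ(\hat T_2-\bar T)$.

(c) We have $\mathbb E\|(\hat T_3-\bar T)\hat\Pi\|_F^2\le6pk/(\lambda^2n_0)\le Ck/L^8$. Apply Markov's inequality.

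(d) Let $\Lambda(H)$ be the diagonal matrix with entries $H(x,x,x)$, indexed by the candidates. Then $\nu^2\le6$ and $R\le Cp^{3/2}$, and (13) gives the claim. ∎

## Appendix C: Proof of Lemma 6 (The Centered Median)

Let $M=\sqrt k\operatorname{med}(v)$, and let $Z$ be independent of $v$. Then $M+Z$ is distributed as $\sqrt k$ times the median of $k$ independent standard Gaussians.

(a) The central limit theorem for the median gives $M+Z\Rightarrow\mathcal N(0,\pi/2)$. Dividing characteristic functions, $M\Rightarrow\mathcal N(0,\pi/2-1)$. With $M'$ an independent copy of $M$,
$$1-\mathcal R_0=\mathbb E[\operatorname{sgn}(Z+M)\operatorname{sgn}(Z+M')]\to\tfrac2\pi\arcsin\tfrac2\pi .$$

(b) Let $y=30\sqrt L$ and $p=\Pr(Z>y/\sqrt k)$. Then $\Pr(M+Z>y)=\Pr(\operatorname{Bin}(k,p)>k/2)$. For $k/2<j\le k/2+\sqrt k$, the likelihood ratio of $\operatorname{Bin}(k,p)$ to $\operatorname{Bin}(k,1/2)$ at $j$ is
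$$(4p(1-p))^{k/2}\Big(\frac p{1-p}\Big)^{j-k/2}\ge e^{-(1+o(1))y^2/\pi}.$$
Hence $\Pr(M+Z>y)\ge e^{-y^2/3}$ for large $d$. Since $\Pr(Z>0.9y)\le e^{-0.4y^2}$, we get $\Pr(M>3\sqrt L)\ge d^{-301}$.

Put $\psi(w)=\Pr(\log|M|>w)$. As $M$ is symmetric, for $w=\log|z|$ we have
$$\operatorname{Var}G_z(v)=1-(1-\psi(w))^2\ge\psi(w),$$
which proves (b).

(c) Condition on the ordering of the coordinates of $v$. The conditional law is log-concave, and $M$ is a linear function of $v$. The law of $M$ is the same for every ordering. By Prékopa's theorem, $M$ therefore has a symmetric log-concave density. So $|M|$ has a nonincreasing density, which implies that the density $|\psi'|$ of $\log|M|$ is at most one.

Write $\log|M|=\xi+\zeta$, where $\xi=\log\|v\|$ and $\zeta$ depends only on $v/\|v\|$. These variables are independent. The variable $\xi$ has a log-concave density $p_\xi$ and variance $\varsigma^2\le C/k$. By Chebyshev's inequality, it lies in an interval of length $4\varsigma$ with probability at least $3/4$. Hence, for every interval $I$,
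$$\Pr(\zeta\in I)\le\tfrac43(|I|+4\varsigma).\tag{14}$$
Log-concavity also gives (Bobkov, 1999, Proposition 4.1)
$$\min\big(\Pr(\xi\le x),\Pr(\xi>x)\big)\le\sqrt3\,\varsigma\,p_\xi(x).\tag{15}$$
In particular, if $m$ is the median of $\xi$, then $\Pr(|\xi-m|>\varsigma L^2)\le e^{-L^2/2}$.

Fix $w=\log|z|$ and let $\tau(x)=\Pr(\zeta>w-x)$. This function is nondecreasing, and $\mathbb E[G_z(v)\mid\|v\|]=\operatorname{sgn}(z)(1-\tau(\xi))$. By (15),
$$\mathbb E|\tau(\xi)-\tau(m)|\le\sqrt3\,\varsigma\int p_\xi\,d\tau=\sqrt3\,\varsigma\,|\psi'(w)| .$$
By (14), $|\tau(\xi)-\tau(m)|\le C\varsigma L^2$ whenever $|\xi-m|\le\varsigma L^2$. Therefore
$$\operatorname{Var}\tau(\xi)\le C\varsigma^2L^2|\psi'(w)|+e^{-L^2/2}.$$
Divide by $\psi(w)$ and integrate against the density of $\log|Z|$, which is at most one. Using the bound $\psi\ge d^{-301}$ from (b),
$$\mathbb E[\rho(Z);\,|Z|\le3\sqrt L]\le\frac{CL^2}k\int_{-\infty}^{\log(3\sqrt L)}\frac{|\psi'(w)|}{\psi(w)}\,dw+d^{301}e^{-L^2/2}\le\frac{CL^3}k .\qquad∎$$
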